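# Is Sketch-based Greedy Really Greedy? The Worst Case of SKIM, and Influence Oracles for Adaptive Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm for influence maximization repeatedly selects a node of largest marginal influence. On massive graphs, marginal influences are estimated from sketches. The SKIM algorithm of Cohen, Delling, Pajor, and Werneck draws its random ranks once and reuses them for all selections. It was stated to have three properties: every step is nearly greedy, the running time is nearly linear, and every prefix of the output is a $(1-1/e-\epsilon)$-approximation. Its analysis was recently observed to overlook the dependence of the seeds on the ranks. We ask which of the three properties are true.

The first two are false. For every sketch size $8\le k\le n^{1/5}$ we construct a fixed acyclic graph with $n$ nodes and $O(n)$ edges on which SKIM takes $\Omega(n^2/(k^3\log^4 n))$ expected time. For polylogarithmic $k$, it typically selects many seeds whose marginal influence is only a $\mathrm{polylog}(n)/n$ fraction of the maximum. The third property is true: we prove it for the unmodified algorithm with $k=O(\epsilon^{-2}\log n)$.

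We then give an algorithm that has all three properties on any given set of propagation instances. We also present an influence oracle with nearly linear total update time that answers polynomially many adaptive threshold queries on the marginal influence of seed sets, provided that each set that passes its threshold is added to the seeds.

## 1 Introduction

Models of diffusion describe how information or an infection spreads from a set of *seed* nodes through a network. In the formulation of Kempe et al. [17], one outcome of the process is a directed graph, called a *propagation instance*, and the infected nodes are those reachable from the seeds. Instances can be sampled from a model such as Independent Cascade (IC) or extracted from traces. The *influence* of a seed set is the average number of nodes it infects, and *Influence Maximization* asks for the most influential set of a given size.

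Influence is monotone and submodular. The greedy algorithm therefore orders the nodes so that every prefix is within a factor $1-1/e$ of the best set of its size [18]. Its cost lies in reevaluating marginal gains after each selection. For the IC model, the reverse sampling method of Borgs et al. [4] avoids this cost, and Seddighin [19] and Zhang [22] recently obtained nearly linear time for any given budget. These algorithms are designed for independent edges rather than arbitrary instances.

For arbitrary instances, Cohen et al. [9] proposed SKIM, which runs the greedy algorithm on reachability sketches [7]. SKIM samples node-instance pairs in random order and selects a node as soon as it reaches $k$ sampled pairs. It then removes everything this node covers and continues with the remaining samples. The analysis in [9] treats these as uniform samples of the residual problem. It concludes that every selection is nearly greedy and that each node receives $O(k\log n)$ samples in expectation, which gives the approximation ratio and the running time. The design was later extended to distance-based influence [10], reverse ranks [5], and general graph-based objectives [8].

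The residual problem, however, is itself determined by the samples. Spaeh et al. [20] pointed out that this correlation invalidates the analysis. They gave a different algorithm, which rebuilds its sketches in each of a small number of rounds and, for a given budget, takes $\tilde O(\epsilon^{-4})$ time per input edge. A dependence issue in the analysis of the IMM algorithm was reported earlier by Chen [6].

A gap in a proof does not tell us whether the algorithm misbehaves. Cardinality sketches can be broken by adaptive queries [1, 11], but these attacks use an adversary who reads estimates and designs new sets in response. Fahrbach et al. [13] discuss this danger for a greedy algorithm, the minimum degree ordering, and remove it with additional randomness. SKIM faces no adversary. Its input is fixed before the ranks are drawn, and its only feedback is its own choice of seeds. To our knowledge, it has not been asked whether this feedback alone can corrupt the sketches.

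**Contributions.** We show that it can, and we determine which guarantees of SKIM survive. Sections 2 and 3 define the model and review the algorithm.

Section 4 presents a single sparse acyclic instance on which SKIM, with $k=\Theta(\log n)$, takes $\Omega(n^2/\log^7 n)$ time with high probability. Up to logarithmic factors, this is the cost of searching from every node. It refutes the time bound in Theorem 4.1 of [9]. On the same instance SKIM selects $n/\mathrm{polylog}(n)$ seeds of polylogarithmic gain while it overlooks a node of gain $n/\mathrm{polylog}(n)$. The construction works however ties among full sketches are broken. In the same section we prove that SKIM nevertheless attains its stated approximation ratio, for all prefixes at once.

Section 5 restores the two lost properties. Instead of deleting covered samples, we subtract a fresh sample of the covered pairs. With high probability every selection is then within $1-\epsilon$ of the maximum gain. For polynomially many instances the running time is essentially the one stated in [9]. Compared with [20], the guarantee holds at each step and the dependence on the accuracy is $\epsilon^{-2}$ rather than $\epsilon^{-4}$.

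Section 6 considers selection rules other than greedy. A client offers a set of nodes at a price. Our oracle accepts, and adds the set to the seeds, if its marginal influence exceeds the price, up to relative error $\epsilon$. Both sets and prices may depend on all earlier answers. The overhead is polylogarithmic in the number $Q$ of offers, whereas generic robustification [15] uses about $\sqrt Q$ copies of a sketch.

Our results concern the worst case. They do not contradict the good performance that [9] reports on real networks.

## 2 Model

The input is a set of $\ell\ge1$ directed graphs $G^{(i)}=(V,E^{(i)})$ on the same $n\ge2$ nodes. Let $U=V\times[\ell]$ be the set of node-instance pairs. We use the size parameters
$$D=n\ell,\qquad M=D+\sum_i|E^{(i)}|,\qquad m=\sum_v\max_i \mathrm{InDeg}^{(i)}(v).$$
The *combined reachability set* $R_v$ consists of the pairs $(u,i)$ such that $v$ reaches $u$ in $G^{(i)}$. Every node reaches itself. For $S\subseteq V$, let $R(S)=\bigcup_{v\in S}R_v$. The influence of $S$ is $\mathsf{Inf}(S)=|R(S)|/\ell$.

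At any point of an execution, $C$ denotes the set of pairs *covered*, that is, reached, by the seeds selected so far. The *gain* of $S$ is
$$\mu(S)=|R(S)\setminus C|,$$
which is $\ell$ times its marginal influence. A permutation of $V$ is *$\epsilon$-greedy* if each node, at its turn, has gain at least $(1-\epsilon)\max_v\mu(v)$.

The set $C$ is closed under following edges. It can therefore be maintained by pruned forward searches in $O(M)$ total time. A *reverse search* from a pair $z=(u,i)$ is a breadth-first search from $u$ along the reversed edges of $G^{(i)}$. It visits exactly the nodes $v$ with $z\in R_v$. If $z$ is uncovered, the search meets no covered pair.

We assume that arithmetic operations and draws of uniform, Bernoulli, and geometric variables take constant time. We use the Chernoff bounds for a binomial variable $Y$ with mean $\nu$ and $x>0$:
$$\Pr[Y\ge\nu+x]\le e^{-x^2/(2\nu+x)},\qquad \Pr[Y\le\nu-x]\le e^{-x^2/(2\nu)}.\tag{1}$$

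## 3 Combined Reachability Sketches

We review SKIM as given in Algorithm 1 of [9]. Each pair receives an independent uniform rank in $[0,1]$, and pairs are processed by increasing rank. We regard ranks as times and say that a pair *arrives* at its rank.

Each node $v$ has a sketch $X_v$, initially empty. When an uncovered pair arrives, SKIM runs a reverse search from it and inserts it into the sketch of every visited node. As soon as some sketch $X_v$ is *full*, meaning that it has $k$ entries, the search stops and $v$ becomes a seed. The pairs in $R_v$ become covered and are deleted from all sketches.

A pair whose search is interrupted is covered by the new seed. Hence, between arrivals,
$$X_v=\{z\in R_v\setminus C: z\text{ has arrived}\}\quad\text{and}\quad |X_v|\le k-1\qquad\text{for all }v.\tag{2}$$
After the last arrival the sketches are exact, and SKIM finishes as the exact greedy algorithm.

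The proofs in the next section also apply when each search is completed and an arbitrary node with a full sketch is selected.

## 4 SKIM: Worst-Case Analysis

Our first theorem shows that SKIM is neither nearly greedy nor nearly linear.

**Theorem 4.1.** *For all sufficiently large $n$ and every integer $8\le k\le n^{1/5}$, there is a single acyclic instance with $n$ nodes and $O(n)$ edges on which, with probability at least $1-1/(k-4)!-O(1/n)$, SKIM with sketch size $k$*

1. *performs $\Omega(n^2/(k^3\log^4n))$ sketch insertions, and*
2. *selects $\Omega(n/(k^3\log^4n))$ seeds of gain $O(k^3\log^4n)$, each at a time when another node has gain $\Omega(n/(k^2\log^2n))$.*

The second shows that its prefixes are still as good as stated.

**Theorem 4.2.** *Let $\epsilon,\delta\in(0,1)$ and $k\ge16\epsilon^{-2}\ln(8n/\delta)$. On any set of instances, with probability at least $1-\delta$, the output $\sigma_1,\dots,\sigma_n$ of SKIM satisfies, for all $s\in[n]$,*
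$$\mathsf{Inf}(\{\sigma_1,\dots,\sigma_s\})\ge\bigl(1-(1-1/s)^s-\epsilon\bigr)\max_{|S|\le s}\mathsf{Inf}(S).$$

### 4.1 Running Time

We prove Theorem 4.1. Since $\ell=1$, we identify pairs with nodes.

The instance has a *hub* that reaches many *targets* and has many in-neighbors, so a search from a target is expensive. Normally the hub or one of its in-neighbors would be selected after about $k$ such searches. We arrange that each arriving target fills the sketch of some other node, which covers this target and few others. The hub then loses each sample immediately while keeping most of its influence.

This requires a steady supply of sketches with exactly $k-1$ entries. We obtain them from stars of many different sizes, which we call *clocks*.

#### 4.1.1 The Instance

Let $\lambda=\lceil12\ln n\rceil$ and $q=32k\lambda$. Let $g$ be the smallest power of two that is at least $2q\log_2n$, and let $N$ be the largest power of two that is at most $n/(4kg)$. Put $J=N/(4g)$. Then
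$$g=\Theta(k\log^2n),\qquad N=\Theta\Bigl(\frac{n}{k^2\log^2n}\Bigr),\qquad J=\Theta\Bigl(\frac{n}{k^3\log^4n}\Bigr).$$
Since $k\le n^{1/5}$, for large $n$ the number $J$ is an integer with $J\ge n^{1/3}\ge16k$.

There are $N$ targets, and the hub has an edge to each of them. For each *level* $w\in\{4g,8g,\dots,N\}$, partition the targets into *groups* of size $w$, and each group into $g$ *blocks* of size $w/g$. For every group of every level, add the following nodes.

- **Connectors.** Each block has an upper and a lower connector. The upper one has an edge to the lower one, which has an edge to every target of the block.
- **Clocks.** The group has $q$ clocks. A clock consists of a root with edges to its own private leaves. Its size, including the root, is drawn independently and uniformly from $\{1,\dots,2kw\}$.
- **Triggers.** For each clock and each block of the group there is a trigger. It has one edge to the root of the clock and one to the upper connector of the block.

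A group adds at most $2g+2kwq+qg\le3kqw$ nodes, and there are at most $\log_2n$ levels. The number of nodes so far is thus at most
$$N+1+3kqN\log_2n\le2kgN\le n/2.$$
We bring the total to $n$ by adding a set $A$ of at least $n/2$ nodes, each with one edge to the hub. The graph is acyclic and has $O(n)$ edges.

We bound the failure probability over both clock sizes and ranks. By averaging, some fixed choice of sizes achieves the same bound over the ranks alone.

#### 4.1.2 Ready Clocks

Level $w$ is responsible for the time interval $[1/w,2/w)$. These intervals partition $[1/N,t^*)$, where $t^*=1/(2g)$. A target is *early* if it arrives before time $1/N$.

A clock is *ready* at time $t$ if exactly $k-1$ of its nodes, and none of its $g$ triggers, have arrived by time $t$. Readiness depends only on sizes and ranks, and not on what SKIM has covered.

**Lemma 4.3.** *With probability at least $1-1/(k-4)!-O(1/n)$, both of the following hold.*

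*(a) At most $k-5$ targets are early.*

*(b) Suppose a target $z$ arrives at a time $t\in[1/w,2/w)$ for a level $w$. Then the level-$w$ group of $z$ has more than $\lambda$ clocks that are ready at time $t$, and fewer than $\lambda$ of its targets and connectors arrived before $t$.*

*Proof.* Property (a) fails with probability at most $\binom N{k-4}N^{-(k-4)}\le1/(k-4)!$.

For (b), fix $z$ and condition on its rank $t\in[1/w,2/w)$. Let $T$ be the position of the $k$th success in independent trials with success probability $t$. Then
$$\Pr[T=j+1]=t\cdot\Pr[\mathrm{Bin}(j,t)=k-1].$$
Moreover $\mathsf E\,T=k/t\le kw$, so $\Pr[T\le2kw]\ge1/2$ by Markov's inequality. The probability that exactly $k-1$ nodes of a given clock have arrived is therefore
$$\frac1{2kw}\sum_{j=1}^{2kw}\Pr[\mathrm{Bin}(j,t)=k-1]=\frac{\Pr[T\le2kw+1]}{2kwt}\ge\frac1{8k}.$$
Independently, none of its triggers has arrived with probability at least $1-gt\ge1/2$.

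The $q$ clocks of the group are ready independently, and the expected number of ready ones is at least $q/(16k)=2\lambda$. By (1), their number is at most $\lambda$ with probability at most $e^{-\lambda/4}\le n^{-3}$.

The group has $w+2g\le3w/2$ targets and connectors, so the expected number arriving before $t$ is at most $3$. By (1), it is at least $\lambda$ with probability at most $e^{-\lambda/6}\le n^{-2}$. A union bound over the targets completes the proof. ∎

The next lemma is deterministic.

**Lemma 4.4.** *Suppose (a) and (b) hold. Then, before time $t^*$:*

*(i) Every seed is the root or a trigger of a clock that was entirely uncovered until that selection.*

*(ii) Every target that is not early and is uncovered on arrival is covered by a seed selected during its own search.*

*Proof.* We use induction over arrivals. By (i) for earlier arrivals, each clock is either entirely covered or entirely uncovered. By (a), and by (ii) for earlier arrivals, at most $k-4$ targets have arrived and are uncovered, counting the current arrival.

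Consider a node that is neither the root nor a trigger of an uncovered clock. It reaches at most three uncovered nodes that are not targets. The extreme case is a trigger of a covered clock, which reaches itself and two connectors. Its sketch thus has at most $k-1$ entries, and it cannot be selected. This proves (i).

For (ii), let the uncovered target $z$ arrive at time $t\in[1/w,2/w)$, and consider its level-$w$ group. Suppose a clock of this group is ready at time $t$ but is already covered. It was covered by its root or by one of its triggers, whose sketch was full at that moment. At most $k-1$ nodes of the clock had arrived by then, and none of its triggers had. The seed must therefore have been a trigger whose sketch contained a target or connector of the group. Charge the clock to that node.

The charged node arrived before $t$ and became covered by this very selection, so no node is charged twice. By (b), fewer than $\lambda$ ready clocks are covered, and hence some ready clock is uncovered.

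Consider the trigger of this clock for the block of $z$. By (2), its sketch has exactly $k-1$ entries just before time $t$, and it reaches $z$. The search from $z$ fills this sketch unless it fills another one first. In both cases the selected node covers $z$. ∎

#### 4.1.3 Counting Insertions

*Proof of Theorem 4.1.* Suppose (a) and (b) hold. By Lemma 4.4(i), each clock accounts for at most one seed before time $t^*$. The targets this seed covers lie in a single block of the clock's group. The number of targets covered before $t^*$ is thus at most
$$\sum_{w}\frac Nw\cdot q\cdot\frac wg\le\frac{Nq\log_2n}{g}\le\frac N2.\tag{3}$$
In particular, the hub has gain at least $N/2$ throughout this period.

We next count targets that are uncovered on arrival, without conditioning on (a) or (b). The expected number of targets arriving before $t^*$ is $2J$. By (1), at least $J$ do, except with probability $e^{-J/4}$.

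For $j\le J$, call the $j$th target arrival a *success* if the target is uncovered, or if more than $N/2$ targets are already covered. Given the time of this arrival and all earlier arrivals, its identity is uniform among the targets that have not yet arrived. Its conditional success probability is therefore at least $(N/2-J)/N\ge1/4$. The number of successes stochastically dominates $\mathrm{Bin}(J,1/4)$, so it is at least $J/8$ except with probability $e^{-J/32}$. Both error terms are $O(1/n)$.

Suppose now that all these events hold. By (3), every success is an uncovered target. At least $J/8-k\ge J/16$ of them are not early.

Consider the search from such a target. Nodes of $A$ are at distance two, triggers are at distance three, and no clock root is visited. By Lemma 4.4(i), only a trigger can stop the search. The search thus inserts the target into the sketch of every node of $A$. This gives at least $Jn/32$ insertions in total, which proves the first claim.

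By Lemma 4.4(ii), each of these searches selects a seed. The gains of all seeds sum to at most $n$, so at least half of these seeds have gain at most $32n/J$. Together with (3), this proves the second claim. ∎

### 4.2 Approximation Ratio

Theorem 4.1 rules out a proof that compares each seed with the best single node. We use two aggregate statements instead: the selected gains are not overestimated on average, and the uncovered part of an optimal solution is not underestimated as a whole. For a prefix of length $s$, each statement involves about $sk$ samples. That is enough for a union bound over all $n^s$ possible prefixes.

Let $\eta=\epsilon/2$, so that $e^{-k\eta^2/4}\le\delta/(8n)$. For a sequence of nodes $v_1,\dots,v_s$, let $\Delta_j=R_{v_j}\setminus R(\{v_1,\dots,v_{j-1}\})$. If $|\Delta_j|\ge k$, let $\kappa_j$ be the $k$th smallest rank in $\Delta_j$ and define the error
$$e_j=\max\{0,\;1-\kappa_j|\Delta_j|/k\}.$$
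Otherwise let $e_j=0$.

**Lemma 4.5.** *With probability at least $1-\delta/2$, every sequence of $s\le n$ nodes satisfies $\sum_{j\le s}e_j\le\eta s$.*

*Proof.* Fix the sequence. The sets $\Delta_j$ are disjoint, so the $e_j$ are independent. For $0<x<1$, the event $e_j\ge x$ requires a binomial variable with mean $(1-x)k$ to be at least $k$. By (1), it has probability at most $e^{-kx^2/2}$. Hence
$$\mathsf E\exp(ke_j^2/4)\le1+\int_0^\infty\frac{kx}2e^{-kx^2/4}\,dx=2.$$
By Markov's inequality,
$$\Pr\Bigl[\sum_je_j^2>\eta^2s\Bigr]\le2^se^{-sk\eta^2/4}\le\Bigl(\frac\delta{4n}\Bigr)^s.$$
Summing over all sequences gives at most $\sum_{s\ge1}(\delta/4)^s\le\delta/2$. By Cauchy–Schwarz, $\sum_je_j^2\le\eta^2s$ implies $\sum_je_j\le\eta s$. ∎

For each $s$, fix an optimal seed set $O_s$ of size $s$.

**Lemma 4.6.** *With probability at least $1-\delta/2$, the following holds for all $s\in[n]$, all sets $S$ of fewer than $s$ nodes, and all $t\in[0,1]$. If at most $sk$ pairs of $W=R(O_s)\setminus R(S)$ have arrived by time $t$, then $t|W|\le(1+\eta)sk$.*

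*Proof.* Fix $s$ and $S$. We may assume $|W|>(1+\eta)sk$. A violation implies that at most $sk$ pairs of $W$ have arrived by time $(1+\eta)sk/|W|$. By (1), this has probability at most
$$\exp\Bigl(-\frac{\eta^2sk}{2(1+\eta)}\Bigr)\le\Bigl(\frac\delta{8n}\Bigr)^s.$$
There are at most $n^s$ choices of $S$, and $\sum_{s\ge1}(\delta/8)^s\le\delta/2$. ∎

*Proof of Theorem 4.2.* Assume the events of both lemmas, and apply them to the sequence $\sigma_1,\dots,\sigma_s$ that SKIM outputs. Let $C_j=R(\{\sigma_1,\dots,\sigma_j\})$, $W_j=R(O_s)\setminus C_{j-1}$, and $x_j=(1-e_j)/(1+\eta)\in[0,1]$. We claim that
$$|\Delta_j|\ge x_j|W_j|/s\qquad\text{for all }j\le s.\tag{4}$$

If $\sigma_j$ is selected in the final exact stage, it has maximum gain. Some node of $O_s$ has gain at least $|W_j|/s$, so (4) holds.

Otherwise $\sigma_j$ is selected when its sketch becomes full, which by (2) happens at time $\kappa_j$. Also by (2), at most $s(k-1)+1\le sk$ pairs of $W_j$ have arrived by then. Lemma 4.6 gives $\kappa_j|W_j|\le(1+\eta)sk$. Since $|\Delta_j|\ge(1-e_j)k/\kappa_j$, we again obtain (4).

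We finish as in [18]. Write $\mathrm{OPT}=|R(O_s)|$, so that $|W_j|\ge\mathrm{OPT}-|C_{j-1}|$. By Lemma 4.5, the average of the $x_j$ is at least $(1-\eta)/(1+\eta)\ge1-\epsilon$. Using (4) and the inequality of arithmetic and geometric means,
$$1-\frac{|C_s|}{\mathrm{OPT}}\le\prod_{j\le s}\Bigl(1-\frac{x_j}s\Bigr)\le\Bigl(1-\frac{1-\epsilon}s\Bigr)^s\le\Bigl(1-\frac1s\Bigr)^s+\epsilon.$$
The last step holds because $x\mapsto(1-x/s)^s$ is 1-Lipschitz on $[0,1]$. ∎

## 5 Sketch Space IM with Fresh Decrements

In the instance of Section 4.1, the pairs that become covered are correlated with the sample. Algorithm 1 makes this correlation harmless by keeping only counters. When a pair becomes covered, it ignores whether the pair was sampled before and tosses a new coin to decide whether to decrement. Both ingredients have precedents in robust streaming: sampling with fresh coins [3], and estimating differences separately [21].

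The error of a counter is proportional to the gains at the time it was initialized. We therefore rebuild the counters whenever an upper bound $\theta$ on the maximum gain halves. In this section, let $\eta=\epsilon/16$ and $k=\lceil12\eta^{-2}\ln(4D^3/\delta)\rceil$.

**Algorithm 1: Greedy with fresh decrements**

```
for θ = D, D/2, D/4, ...                                  // one phase
    p ← min{1, k/θ};  count[v] ← 0 for all v
    for each uncovered pair z, with probability p:
        reverse search from z, incrementing count[v] at each visited v
    while some node is unselected:
        x ← an unselected node of maximum count
        if p < 1 and count[x] < k/4: end the phase
        output x and cover R_x
        for each newly covered pair z, with probability p (a new coin):
            reverse search from z in the original instance,
                decrementing count[v] at each visited v
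    if all nodes are selected: stop
```

**Theorem 5.1.** *Let $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. On any set of instances, with probability at least $1-\delta$, Algorithm 1 outputs an $\epsilon$-greedy permutation in time*
$$O\bigl(M+(n+m)\,\epsilon^{-2}\log D\,\log(D/\delta)\bigr).$$

When $\ell$ and $1/\delta$ are polynomial in $n$ and $m\ge n$, this is $O(M+m\epsilon^{-2}\log^2n)$, the bound stated in [9]. An $\epsilon$-greedy permutation satisfies (4) with $x_j=1-\epsilon$, so it also has the prefix guarantee of Theorem 4.2.

### 5.1 Correctness

**Lemma 5.2.** *Condition on any history after which a phase starts with $p<1$ and $\max_v\mu(v)\le\theta$. With probability at least $1-\delta/D$, every node is visited at most $3k$ times by the reverse searches of this phase, and at each test of the while loop*
$$\bigl|\mathrm{count}[v]-p\,\mu(v)\bigr|\le\eta k\qquad\text{for all }v.\tag{5}$$

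*Proof.* Fix $v$, and let $a\le\theta$ be its gain at the start of the phase. Its initial count $I$ has distribution $\mathrm{Bin}(a,p)$.

Let $\zeta_i$ be the coin of the $i$th pair of $R_v$ to become covered in this phase. Each coin is tossed after its pair is determined. Hence, after padding with unused coins, $\zeta_1,\dots,\zeta_a$ are independent Bernoulli variables with parameter $p$, however the seeds are chosen. Once $j$ pairs of $R_v$ have been covered and processed,
$$\mathrm{count}[v]-p\,\mu(v)=(I-pa)-\sum_{i\le j}(\zeta_i-p).$$

The variable $I$ and the prefix sums of the $\zeta_i$ are at most $2D$ binomial variables, each with mean at most $p\theta=k$. By (1), each deviates from its mean by more than $\eta k/2$ with probability at most $2e^{-\eta^2k/12}\le\delta/(2D^3)$. A union bound over these variables and the $n\le D$ nodes gives (5). On the same event, $v$ is visited at most $2(k+\eta k/2)\le3k$ times. ∎

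The condition $\max_v\mu(v)\le\theta$ holds in the first phase. If (5) holds and the phase ends, every node has $p\mu(v)\le k/4+\eta k\le k/2$, so the condition holds in the next phase. There are at most $1+\log_2D\le D$ phases. Thus, with probability at least $1-\delta$, the conclusion of Lemma 5.2 holds in all phases with $p<1$.

On this event, a node $x$ selected in such a phase has $p\mu(x)\ge k/4-\eta k\ge k/8$. Every other unselected node $v$ satisfies
$$p\mu(v)\le p\mu(x)+2\eta k\le(1+\epsilon)\,p\mu(x).$$
In the phase with $p=1$ the counts are exact. The permutation is therefore $\epsilon$-greedy.

### 5.2 Running Time

On the same event, each node is visited $O(k)$ times per phase. This includes the phase with $p=1$, in which all gains are at most $\theta\le k$. The reverse searches thus cost $O((n+m)k)$ per phase.

We keep the uncovered pairs in an array and draw the initial sample by geometric skips, at a cost dominated by that of the searches. Counts start at $O(k)$ and only decrease within a phase. To find maxima, we sweep the possible values downward and scan the nodes once per value, which costs $O(nk)$ per phase. Covering pairs and tossing their new coins costs $O(M)$ overall. Summing over the $O(\log D)$ phases proves Theorem 5.1. ∎

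## 6 Influence Oracles

The counters of Section 5 are accurate only relative to the largest gain, and only for single nodes. We now present an oracle with small relative error for sets of nodes, at every scale of gain.

The oracle maintains a seed set, initially empty. An *offer* consists of a nonempty set $S\subseteq V$ and a price $\gamma\ge0$. The oracle either *accepts*, which adds $S$ to the seeds, or *rejects*, which changes nothing. It *errs* if it accepts when $\mu(S)<(1-\epsilon)\gamma$ or rejects when $\mu(S)>(1+\epsilon)\gamma$.

This is the basic operation of threshold-based greedy algorithms [2], with or without node costs. The client who makes the offers knows the instances, has unlimited computational power, and sees all previous answers. It does not observe the oracle's internal state or running times.

**Theorem 6.1.** *Let $\epsilon,\delta\in(0,1)$ and $Q\ge1$. There is an oracle that answers $Q$ adaptively chosen offers and, with probability at least $1-\delta$, errs on none of them. For*
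$$K=O\Bigl(\epsilon^{-2}\log^2\frac{DQ}{\epsilon\delta}\Bigr),$$
*it spends $O(K|S|)$ time to decide an offer $(S,\gamma)$, and $O(KM\log D)$ time in total on preprocessing and updates.*

We first describe and analyze the decision rule, and then show how to maintain the sketches it needs.

### 6.1 Deciding Offers from Sketches

The idea is to soften the threshold that the clocks of Section 4.1 exploit. With a soft threshold, an offer reveals much about a pair only if it has a fair chance of being accepted, in which case the pair becomes covered.

This principle underlies the private set cover algorithm of Gupta et al. [14] and the sparse vector technique with individual charging of Kaplan et al. [16]. Cohen, Singhal, and Stemmer [12] applied the latter to cardinality queries in which each key participates a bounded number of times. Our rule is an instance of the same principle, for which we give a direct proof. A pair may participate in all $Q$ offers.

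In this section, let
$$\alpha=\frac\epsilon8,\quad\Lambda=\ln\frac{20DQ}{\epsilon\delta},\quad\rho=\frac\alpha\Lambda,\quad d=\Bigl\lceil\frac{\Lambda^2}\alpha\Bigr\rceil,\quad k=\frac d\alpha,\quad K=\lceil3k\rceil.$$
Note that $\rho d\ge\Lambda$ and $\alpha d\ge\Lambda$. For each $p\in\{1,1/2,1/4,\dots\}$ with $p\ge1/D$, draw a sample $U_p\subseteq U$ that contains each pair independently with probability $p$. The samples are independent and are never redrawn.

An offer $(S,\gamma)$ is decided by the first rule that applies.

- If $\gamma>D$, reject.
- If $\gamma<2k$, accept exactly when $\mu(S)\ge\gamma$. In particular, price zero lets the client add any seeds it wishes.
- Otherwise, choose $p\le1/2$ so that $b=p\gamma\in[k,2k)$. Let $Y=|U_p\cap(R(S)\setminus C)|$, and accept with probability
$$a(Y)=\frac1{1+e^{-\rho(Y-b)}}.$$

**Lemma 6.2.** *For each $j\le Q$, this rule errs on the $j$th offer with probability at most $(2D/\alpha+2)e^{-\Lambda}$.*

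*Proof.* By conditioning on its coins, we may assume that the client is deterministic. A *history* $H$ is a sequence of answers to the first $j-1$ offers. It determines the first $j$ offers $(S_i,\gamma_i)$ and the sets $W_i=R(S_i)\setminus C$, with $C$ taken at the time of offer $i$. Let $\omega$ denote the collection of all samples, and let $P(\omega,H)$ be the joint probability of $\omega$ and $H$.

*Uncovered pairs have little exposure.* The *exposure* $A_z(\omega,H)$ of a pair $z$ is the sum of the acceptance probabilities of the offers $i<j$ with $z\in W_i$. Accepting any such offer covers $z$. Since $(1-a)e^a\le1$, the quantity $\mathbf 1[z\text{ is uncovered}]\,e^{A_z}$ is, given $\omega$, a supermartingale over the offers, with initial value $1$. Let $B$ be the event that some pair that is uncovered just before offer $j$ has exposure above $\Lambda$. Markov's inequality and a union bound give
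$$\Pr[B]\le De^{-\Lambda}.\tag{6}$$

*Adding one pair to the sample.* Only the third rule can err. Fix a history $H$ for which offer $j$ uses this rule, with parameters $p$ and $b$. For $z\in W_j\setminus U_p$, let $\omega+z$ be the result of adding $z$ to $U_p$.

The probability $P(\omega,H)$ is the probability of $\omega$ times one factor for each answer. Adding $z$ multiplies the probability of $\omega$ by $p/(1-p)$. It changes the factor of offer $i$ only if this offer uses $U_p$ and $z\in W_i$. All such offers were rejected, since $z$ is still uncovered. For each of them, with its own function $a$ and count $y$, the factor is multiplied by
$$\frac{1-a(y+1)}{1-a(y)}=\frac1{1+(e^\rho-1)a(y)}\in\bigl[e^{-2\rho a(y)},\,1\bigr].$$
Therefore
$$e^{-2\rho A_z(\omega,H)}\frac p{1-p}P(\omega,H)\le P(\omega+z,H)\le\frac p{1-p}P(\omega,H).\tag{7}$$

*The count is nearly binomial.* Let $Y=|U_p\cap W_j|$ and $\nu=p|W_j|$. Define $\pi_y=\Pr[H,\,Y=y]$ and $\beta_y=\Pr[H,\,Y=y,\,B]$. Sum (7) over all $\omega$ with $Y=y$ and all $|W_j|-y$ choices of $z$. Each collection of samples with $Y=y+1$ appears exactly $y+1$ times. Outside $B$ we have $\rho A_z\le\alpha$. Hence, for $0\le y\le|W_j|$,
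$$e^{-2\alpha}\,r_y\,(\pi_y-\beta_y)\le\pi_{y+1}\le r_y\,\pi_y,\qquad\text{where } r_y=\frac{\nu-py}{(1-p)(y+1)}.\tag{8}$$
Observe that $r_y\ge\nu/(y+1)$ when $y\le\nu$, that $r_y\le\nu/(y+1)$ when $y\ge\nu$, and that $d\le\alpha b$.

*Wrong acceptance.* Suppose $\nu<(1-8\alpha)b$. For $y\ge b-2d$, inequality (8) gives
$$\pi_{y+1}\le\frac{1-8\alpha}{1-2\alpha}\,\pi_y\le e^{-\alpha}\pi_y.$$
This also holds for $y>|W_j|$, where both sides vanish. Applying it $d$ times to each term yields $\sum_{y\ge b-d}\pi_y\le e^{-\alpha d}\Pr[H]$. When $Y<b-d$, the acceptance probability is at most $e^{-\rho d}$. The probability of $H$ followed by acceptance is thus at most $2e^{-\Lambda}\Pr[H]$.

*Wrong rejection.* Suppose $\nu>(1+8\alpha)b$. Since $\alpha\le1/8$, we have $1+8\alpha\ge e^{5\alpha}$. For $y+1\le b+2d$ this gives
$$e^{-2\alpha}r_y\ge e^{-2\alpha}\,\frac{1+8\alpha}{1+2\alpha}\ge e^\alpha,$$
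and so $\pi_y\le\beta_y+e^{-\alpha}\pi_{y+1}$ by (8). Let $F(x)=\sum_{y\le x}\pi_y$. Summing over $y$, we get $F(x)\le\Pr[H,B]+e^{-\alpha}F(x+1)$ whenever $x+1\le b+2d$. Iterating $d$ times, and using $1/(1-e^{-\alpha})\le2/\alpha$,
$$F(b+d)\le\frac2\alpha\Pr[H,B]+e^{-\alpha d}\Pr[H].$$
When $Y>b+d$, the rejection probability is at most $e^{-\rho d}$. The probability of $H$ followed by rejection is thus at most $(2/\alpha)\Pr[H,B]+2e^{-\Lambda}\Pr[H]$.

Summing over all histories and using (6) proves the lemma. ∎

### 6.2 Maintaining Residual Sketches

We cannot afford to store all sampled pairs of every node. Keeping a truncated sketch and refilling it after each deletion would also be expensive, as Section 4.1 illustrates. We instead build each list only once, when the lists it is made from have become short.

**Lemma 6.3.** *Given a set $Z\subseteq U$ that undergoes deletions, a deterministic data structure can return $\min\{|Z\cap R(S)|,\,K+1\}$ for any nonempty $S$ in $O(K|S|)$ time. Preprocessing and all deletions take $O(KM)$ time in total.*

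*Proof.* Contract the strongly connected components of each instance. For each $v\in V$, add a *top vertex* with an edge to the component of $v$ in each instance. The result is an acyclic graph of size $O(M)$.

For a vertex $x$ of this graph, let $L_x$ be the set of pairs of $Z$ that lie in components reachable from $x$. For the top vertex of $v$, this set is $Z\cap R_v$. Call $x$ *light* if $|L_x|\le K$. A light vertex stays light, and all its out-neighbors are light.

We build a list for $L_x$ as soon as all out-neighbors of $x$ have been marked light. The list is the union of their current lists and the pairs of $Z$ inside $x$, with duplicates removed using an array of flags. We mark $x$ as light as soon as its list exists and has at most $K$ entries, and we then notify its in-neighbors. By induction in reverse topological order, once all notifications are processed the marked vertices are exactly the light ones.

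Building the list of $x$ costs $O(K)$ per outgoing edge and $O(1)$ per pair inside $x$, for a total of $O(KM)$. Each pair keeps pointers to its occurrences in lists, and deleting the pair removes these occurrences. Lists never grow after they are built, so removals can be charged to construction.

For a query $S$, return $K+1$ if the top vertex of some node of $S$ is not light. Otherwise compute the union of the $|S|$ lists, each of which has at most $K$ entries. ∎

*Proof of Theorem 6.1.* For each of the $O(\log D)$ samples, maintain the structure of Lemma 6.3 with $Z=U_p\setminus C$. After an acceptance, find the newly covered pairs by forward searches and delete them from all structures. This gives the stated running times.

The second rule is implemented exactly using $U_1=U$, since $K\ge2k$. In the third rule, we accept outright if the structure reports $Y>K$. Since $K\ge b+d$, the rule of Section 6.1 would reject in this case with probability at most $e^{-\Lambda}$. The implementation and the rule can therefore be coupled so that they ever disagree with probability at most $Qe^{-\Lambda}$. By Lemma 6.2, the total error probability is at most
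$$Q\,(16D/\epsilon+3)\,e^{-\Lambda}\le\delta.\qquad∎$$

## 7 Conclusion

We showed that a fixed graph can make SKIM defeat its own sketches. With polylogarithmic sketch size, its worst-case running time on sparse graphs is quadratic up to logarithmic factors, and individual selections can miss the maximum gain by a nearly linear factor. Its approximation ratio holds nonetheless, because it depends only on aggregate quantities. Fresh decrements make every step nearly greedy in nearly linear time, and soft thresholds let one set of samples serve an adaptive client that commits to every accepted offer.

Two questions remain open. We have not determined whether similar instances exist for the extensions of SKIM in [5, 8, 10], whose selection rules differ in detail. Also, our oracle relies on accepted sets becoming seeds. We do not know whether relative-error estimates of the marginal influence of all single nodes can be published after every adaptively chosen seed in nearly linear total time.
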